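# The Value of Looking Back in Online Learning from Limited Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A router that sends prompts to large language model (LLM) experts can afford to have only a few responses judged. It may have to decide on the spot, as in selective sampling, or it may look back and send any earlier round to the judge. We determine how many labels looking back can save in the minimax sense. Suppose a look-back learner attains some regret with $m$ labels on a class of log-cardinality $H$. For a fixed number of experts and a long horizon, the worst-case number of labels that a selective sampler needs to match this regret is $\tilde\Theta(m)$ for a noise-free judge, $\tilde\Theta(m\min\{m,H\})$ under bounded classification noise, and $\tilde\Theta(mH\min\{m,H\})$ for an arbitrary judge. One sampling rule gives all three upper bounds. The separation under bounded noise holds even when the sampler receives i.i.d. prompts and the look-back learner faces an adaptive adversary.

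## 1 Introduction

Routing prompts among LLMs requires feedback on their responses, and good feedback is expensive. Wei et al. (2026) model this as an online problem with $T$ rounds and a budget of $m\ll T$ labels. The distinctive feature of their model is that the learner may *look back*: it can store rounds and have them judged later. In the classical protocol of *selective sampling*, a label must be requested immediately or never.

Wei et al. motivate looking back by noting that a sampler with a fixed schedule can suffer linear regret. This leaves open whether the *best* sampler is any worse than the best look-back learner. There is reason to doubt it, because an adversary can decline to present prompts that would be useful in hindsight. The usual minimax lower bounds repeat each hard prompt many times, and looking back does not help against them.

We answer the question for general classes. Let $H$ be the log-cardinality of the class, and suppose $m$ labels suffice with look-back. The table gives the worst-case number of labels needed without it, for a fixed number of experts.

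| Judge | Labels without look-back |
|---|---|
| Noise-free, full information | $\tilde\Theta(m)$ |
| Bounded classification noise | $\tilde\Theta(m\min\{m,H\})$ |
| Arbitrary | $\tilde\Theta(mH\min\{m,H\})$ |

Our results are as follows.

1. For every finite class and every judge, including bandit feedback, a sampler can match any look-back learner with $\tilde O(mH\min\{m,H\})$ labels (Section 3). For a noise-free judge with full information, $\tilde O(m)$ labels suffice.
2. The general bound is tight for all $m$ and $H$ (Section 3). The largest possible saving is therefore a factor of $\tilde\Theta(H^2)$. It occurs even for prompt sequences fixed in advance.
3. Under bounded classification noise, the largest saving is $\tilde\Theta(\min\{m,H\})$ (Section 4). For example, on one class a budget of about $T^{1/4}$ gives regret about $T^{3/4}$ with look-back. Every sampler with that budget has regret $\Omega(T/\log^2T)$, even on i.i.d. prompts.

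To our knowledge, neither a minimax regret separation between the two protocols nor a general bound of this kind was known. Appendix B discusses the closest results.

**Technical Novelty:** The upper bound turns a long run of uncertain rounds into a prompt sequence on which hindsight is useless. We pass to a window in which the posterior moves little, thin the window at random, and delete the few prompts that say much about later ones. The first two steps each cost a factor $H$, and our lower bound shows that both costs are real. The separations use evidence that an adversary cannot withhold and a sampler cannot catch. One example is a short cycle in a graph: every long sequence of edges contains one, but it can be recognized only after most of its edges have passed.

**Outline:** Section 2 defines the two protocols. Section 3 treats arbitrary judges and Section 4 treats bounded noise. Full proofs are in Appendix A.

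## 2 Problem Setting

**Notation:** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked, $T\ge3$, and a tilde hides powers of $\log T$. The squared Hellinger distance is $\mathrm{hel}^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. For a measure $\omega$ and a function $\kappa$, we write $\omega(\kappa)=\sum_f\omega(f)\kappa(f)$.

**Problem Formulation:** There are $K$ experts, a finite set of prompts and a finite set of labels. No bound depends on the sizes of the last two sets. A *model* $f$ specifies two things for every prompt $x$ and expert $a$:

- a mean reward in $[0,1]$, whose shortfall from the best expert at $x$ is the *gap* $g_f(x,a)$;
- the distribution $P_f(x,a)$ of the judge's label.

Feedback is *full-information* if $P_f(x,a)$ does not depend on $a$. Up to discretization, Wei et al. study linear mean rewards, with the label being the noisy reward vector or its chosen entry.

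The learner knows a finite class $\mathcal F$ of models. The environment fixes $f^\star\in\mathcal F$. In round $t$ it presents a prompt $x_t$, and the learner chooses an expert $a_t$. An *oblivious* environment fixes all prompts in advance. An *adaptive* one sees all earlier choices, requests and revealed labels. We set

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T g_{f^\star}(x_t,a_t),\qquad H=\log(32T^2|\mathcal F|).$$

**Limited Feedback:** Round $s$ has one label. It is drawn independently from $P_{f^\star}(x_s,a_s)$ when first requested, and nobody sees it earlier. After round $t$, a *look-back learner* may request the labels of any rounds $s\le t$. A *sampler* may request only the label of round $t$. A learner has *budget* $m$ if it never makes more than $m$ requests.

We allow several requests after one round. Allowing only one adds at most $m$ to the regret of our look-back algorithms, since they can ignore the rounds that arrive while requests are pending.

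## 3 General Feedback

We first bound what looking back can save under an arbitrary judge, and then show that the bound is attained.

### 3.1 Algorithm

Our sampler, QueryNow, is a form of uncertainty sampling. It takes a prior over environments and requests a label exactly when no expert is safe under the posterior.

> **Algorithm 1: QueryNow** (prior, threshold $\tau$, budget $m'$)
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$ and update the posterior.
> 2. If some expert has posterior expected gap at most $\tau$, choose it.
> 3. Otherwise choose a uniformly random expert. If fewer than $m'$ requests have been made, request the label of round $t$ and update the posterior.

We analyze QueryNow for every prior. The minimax theorem then gives one randomized sampler with the same guarantee in every environment.

### 3.2 Main Results

**Assumption 3.1.** Some look-back learner $A$ with budget $m\ge1$ has regret at most $\varepsilon T$ in every oblivious environment.

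A sampler with budget $m'$ *matches* $A$ if its regret is at most $256\,\varepsilon T+m'+2$ in every adaptive environment. This is $O(\varepsilon T)$ when labels are scarce, that is, when $m'\le\varepsilon T$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds.*

1. *Some sampler with budget $O(K^3\,mH\min\{m,H\}\log T)$ matches $A$.*
2. *If feedback is full-information and every label distribution is a point mass, some sampler with budget $4m\lceil\log_2T\rceil$ matches $A$.*

*Proof Sketch.* Run QueryNow with $\tau=256\varepsilon+1/T$ and suppose it makes many requests. We select $O(Km)$ of the requested prompts and repeat each of them to fill the horizon. On each selected prompt, every expert is bad under some plausible models. Such models differ from the posterior predictions by a total of $O(KH)$ in squared Hellinger distance. A suitable selection spreads this difference so thinly that $m$ labels cannot detect it, however they are chosen. Then $A$ has regret above $\varepsilon T$, a contradiction. The full proof is in Appendix A.1. ∎

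The next theorem shows that part 1 cannot be improved in $m$ or $H$. It is proved in Appendix A.3.

**Theorem 3.3.** *There is a constant $C$ such that the following holds for all integers $m,h\ge2$ and $T\ge(mh)^C$. There is a class with three experts, full-information feedback and $H=O(h\log T)$ for which:*

1. *A look-back learner with budget $O(m\log^2T)$ has regret $O\big(T/(mh\log T)\big)$ in every adaptive environment.*
2. *Every sampler with budget at most $mh\min\{m,h\}/64$ has regret at least $T/(12mh)$ in some environment. If $m\ge h^4$, that environment is oblivious.*

**Discussion:** Taking $m=2$ gives a class on which $O(\log^2T)$ labels with look-back are worth more than $T^{\Omega(1)}$ labels without it. Taking $m\ge h$ gives the maximal saving of $\tilde\Theta(H^2)$.

The labels in Theorem 3.3 can be made into ordinary reward vectors. Give the three experts independent Bernoulli rewards with means $1/2-\sigma g_f(x,a)$. Add a fourth expert whose reward encodes the label as a number in $[0,1/4]$. With budget $M$, the first three rewards are within total variation $3\sigma M$ of fair coins. For a small enough $\sigma=1/\mathrm{poly}(mh)$, both regret bounds therefore scale by $\sigma$, up to a factor of two.

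## 4 Bounded-Noise Setting

We now consider the standard noise model of binary classification. There are two experts, $0$ and $1$, and a finite class $\Pi$ of *routers* that map prompts to experts. The environment fixes $\pi^\star\in\Pi$. With each prompt it also chooses a hidden noise rate $\eta_t\le\eta$, where $\eta<1/2$ is a constant.

The label is $\pi^\star(x_t)$, flipped with probability $\eta_t$, and an expert earns reward 1 if it equals the label. The wrong expert thus has gap $1-2\eta_t$, and bandit feedback coincides with full information. In this section $H=\log(32T^2|\Pi|)$, and Assumption 3.1 refers to these environments.

### 4.1 Algorithm

The upper bound again uses QueryNow. Here we describe the class and the look-back learner for the separation.

Let $\nu$ be a power of two, and identify $[\nu]$ with the field of $\nu$ elements. Let $\Phi_r$ consist of the functions $\varphi:[\nu]\to\{0,1\}$ given by the first bit of a polynomial of degree below $2r+2$. For an edge $e$ of the complete graph on $[\nu]$, let $\varphi(e)$ be the XOR of $\varphi$ at its two endpoints.

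Given $h$, let $\nu$ be the least power of two with $\nu\ge6h\sqrt T$. A prompt is a pair $(j,e)$ of a *topic* $j\in[9T]$ and an edge $e$. A router is given by a topic $j^\star$ and a function $\varphi\in\Phi_h$. It outputs $\varphi(e)$ on topic $j^\star$ and $0$ on all other topics.

The learner, CycleLook, recovers the clean label of an edge from short paths among earlier prompts.

> **Algorithm 2: CycleLook** (budget $m$, integer $k$)
>
> Set $s=\lceil4\cdot9^{2k-1}\log T\rceil$ and $\rho=m/(8ksT)$. For each topic, keep $s$ initially empty graphs, called *layers*, whose edges are unrequested rounds. Stop requesting if the budget runs out.
>
> - **Store.** After a round with prompt $(j,e)$, look for a layer of topic $j$ with no path of length at most $2k-1$ between the endpoints of $e$. If there is one, insert the round there. Otherwise the round is *decodable*.
> - **Decode.** To decode a round, take one such path from each layer. Request the labels on these paths, delete their edges, and return the majority of the $s$ path parities.
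> - **Phase 1.** Choose expert 0, and decode each decodable round with probability $\rho$. When a decoding returns 1, record its topic, set $V=\Phi_h$, and start Phase 2.
> - **Phase 2.** Outside the recorded topic, choose expert 0. Inside it, choose $\varphi(e)$ for any $\varphi\in V$. If such a round is decodable and $V$ is not unanimous on $e$, decode it and remove the inconsistent functions from $V$.

### 4.2 Main Results

**Theorem 4.1.** *In the bounded-noise setting, under Assumption 3.1, some sampler with budget $O(m\min\{m,H\}\log^2T)$ matches $A$. The constant depends only on $\eta$.*

The proof is in Appendix A.4. The next theorem gives the matching separation.

**Theorem 4.2.** *Let $\eta=1/3$, fix $\gamma>0$, and let $1\le h\le T$. The class of Section 4.1 has $H=O(h\log T)$ and satisfies the following, with constants that depend only on $\gamma$.*

1. *If $m\ge Ch\log^2T$ and $mh\le T^{1/2-\gamma}$, then CycleLook with $k=\lceil1/\gamma\rceil$ has regret $O(T\log T/m)$ in every adaptive environment.*
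2. *If $h\le m\le T$, every sampler with budget $m$ has regret at least $Th/(162m)$ in some environment with i.i.d. prompts from a known distribution.*

*Proof Sketch.* The layers have no short cycles, so they are sparse and almost every round is decodable. CycleLook therefore obtains clean labels at a cost of $O(\log T)$ requests each. A sampler that requests at most $h$ random edges of a topic is unlikely ever to close a cycle. On a forest, the noise can make the special topic look exactly like any other. The full proof is in Appendix A.5. ∎

**Discussion:** To come within a constant factor of the regret of CycleLook, a sampler needs $\Omega(mh/\log T)$ labels. Since $h$ can be as large as $\tilde\Omega(\min\{m,H\})$, Theorem 4.1 is tight. By Theorem 3.2(2), the separation disappears when the noise is removed.

## 5 Conclusions

We determined the worst-case value of looking back up to logarithmic factors. It saves nothing with a noise-free judge, a factor $\min\{m,H\}$ under bounded noise, and a factor $H\min\{m,H\}$ in general. Two questions remain: the exact dependence on $K$, and the exact saving for arbitrary judges against oblivious environments when $m<H^4$.

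## Limitations

Our samplers come from minimax duality and need not be efficient. Their regret includes one unit per label, so the comparison is sharp only when labels are scarce. The separating classes are built for the purpose and require horizons polynomial in $m$ and $H$. We do not claim a separation for linear rewards, and we report no experiments.

# Appendix

## A Detailed Proofs

### A.1 Proof of Theorem 3.2

*Notations:* Set $\tau=256\varepsilon+1/T$. A *run* is an execution of QueryNow with no budget limit, for at most $T$ rounds, under a finitely supported prior on deterministic adaptive environments. Let $N$ be its number of requests.

For $i\le N$, let $z_i$ be the prompt of the $i$-th requested round, and let $G_i$ be the history up to and including that prompt. For $i>N$, let $G_i$ be the whole history. Let $p_i$ be the posterior of $f^\star$ given $G_i$. By the sampling rule,

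$$\sum_f p_i(f)\,g_f(z_i,a)>\tau\qquad\text{for all }i\le N\text{ and all }a.\tag{1}$$

**Lemma A.1.** *If every run has $\Pr(N\ge n)\le1/2$, then some sampler with budget $m'=n\lceil\log_2T\rceil$ matches $A$.*

*Proof.* Conditioned on any history, the remainder of a run is again a run. Hence $\Pr(N\ge m')\le1/T$. Rounds handled by step 2 cost at most $\tau T$ in expectation. The first $m'$ requested rounds cost at most $m'$, and the event $N>m'$ adds at most 1.

So, for every prior, QueryNow with budget $m'$ has average regret at most $\tau T+m'+1$. There are finitely many deterministic samplers with this budget. By the minimax theorem, some mixture of them achieves the same bound in every environment. ∎

The hypothesis of the lemma is trivial when $n>T$, so we assume $n\le T$ below.

**Stretching.** Let $\ell\le T$ and $B=\lfloor T/\ell\rfloor\ge T/(2\ell)$. Given a realized run and a set $J\subseteq[N]$ with $|J|\le\ell$, form the *stretched sequence* as follows. For each $i\in J$ in increasing order, present a *block* of $B$ copies of $z_i$. Then pad to length $T$ arbitrarily.

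Let $R_i(f)$ be the expected regret of $A$ in block $i$ when its labels are freshly drawn from the model $f$. This depends only on the blocks up to $i$. By Assumption 3.1,

$$\sum_{i\in J}R_i(f)\le\varepsilon T\qquad\text{for every }f.\tag{2}$$

**Part 2.** Take $\ell=4m$ and $J=[\min\{N,4m\}]$, and run $A$ on the stretched sequence with model $f^\star$. The labels of all blocks before $i$ are determined by $G_i$. So, given $G_i$, the behavior of $A$ through block $i$ is independent of $f^\star$ until it first requests a round of that block.

If $A$ makes no such request by the end of the block, then (1) shows that its conditional expected regret in the block is at least $B\tau$. At most $m$ blocks receive a request. Therefore

$$\varepsilon T\ge B\tau\big(\mathbb E\min\{N,4m\}-m\big).$$

This gives $\mathbb E\min\{N,4m\}\le m+8m\varepsilon/\tau\le2m$, and so

$$\Pr(N\ge4m)\le1/2.\tag{3}$$

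Lemma A.1 proves part 2.

**Part 1.** Define the posterior predictions, and the distance of a model from them, by

$$Q_{i,a}=\sum_fp_i(f)P_f(z_i,a),\qquad D_i(f)=\max_a\mathrm{hel}^2\big(P_f(z_i,a),Q_{i,a}\big)\le1.$$

Call $f$ *plausible at $i$* if $\sum_{j\le i}D_j(f)\le KH$. Call $i\le N$ *regular* if $p_i$ gives mass at most $\tau/2$ to the models that are not plausible at $i$.

**Lemma A.2.** *With probability at least $15/16$, every $i\le N$ is regular.*

*Proof.* Condition on $f^\star=f$, and let $p(f)$ be the current posterior mass of $f$. By Bayes' rule, an observation $o$ multiplies $p(f)^{-1/2}$ by a factor with conditional mean

$$\sum_o\sqrt{\Pr(o\mid f,\text{history})\Pr(o\mid\text{history})}\le1.$$

When $o$ is the expert and label of the $i$-th requested round, this mean is at most $1-D_i(f)/K$, because the expert is uniform. So $p(f)^{-1/2}\exp(\sum_iD_i(f)/K)$ is a supermartingale, where the sum runs over the requests made so far. Averaging over the prior gives

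$$\mathbb E\exp\Big(\sum_{i\le N}D_i(f^\star)/K\Big)\le\sqrt{|\mathcal F|}.$$

By Markov's inequality, $f^\star$ ever becomes implausible with probability at most $1/(32T^2)$. The implausible posterior mass, summed over $i\le N$, thus has expectation at most $1/(32T)$. An irregular index contributes more than $1/(2T)$ to this sum, so a second use of Markov's inequality finishes the proof. ∎

For regular $i$, let $\omega_{i,a}$ be the probability distribution on plausible models that is proportional to $p_i(f)g_f(z_i,a)$. By (1),

$$p_i(f)\,g_f(z_i,a)\ge(\tau/2)\,\omega_{i,a}(f).\tag{4}$$

Put $\omega_i=\sum_a\omega_{i,a}$. This measure has mass $K$ and is supported on plausible models, so

$$\omega_i(D_i)\le K,\qquad\sum_{j\le i}\omega_i(D_j)\le K^2H.\tag{5}$$

Now run $A$ on the blocks with the labels of each block $j$ drawn from the distributions $Q_{j,a}$. Let $\mathbb Q$ be the law of this experiment. Let $n_{ji}$ be the expected number of requests to block $j$ made by the end of block $i$ under $\mathbb Q$. Set

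$$\kappa_i(f)=\sum_{j\in J,\,j\le i}n_{ji}D_j(f),\qquad c_0=226.$$

**Lemma A.3.** *For every regular $i\in J$,*

$$\sum_fp_i(f)R_i(f)\ge\frac{B\tau}{4}\big(1-c_0\,\omega_i(\kappa_i)\big).$$

*Proof.* Let $\Lambda_f$ be the likelihood ratio of $f$ to $\mathbb Q$ for the transcript through block $i$. Write $\sqrt{\Lambda_f}=\prod_k(1+\xi_k)$, with one factor per request. Let $\delta_k$ be the squared Hellinger distance between the two laws of the $k$-th label. Under $\mathbb Q$, the variable $\xi_k$ has conditional mean $-\delta_k$ and conditional second moment at most $2\delta_k$. Also $\mathbb E_{\mathbb Q}\sum_k\delta_k\le\kappa_i(f)$.

Suppose that

$$\sum_k\xi_k^2\le\tfrac18,\qquad\sum_k\delta_k\le\tfrac1{10},\qquad\sum_k(\xi_k+\delta_k)\ge-\tfrac1{10}.$$

Since $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, we get $\log\Lambda_f\ge-0.65$, and so $\Lambda_f\ge1/2$. By the inequalities of Markov and Chebyshev, the three conditions fail with probabilities at most $16\kappa_i(f)$, $10\kappa_i(f)$ and $200\kappa_i(f)$. Hence $\mathbb Q(\Lambda_f<1/2)\le c_0\kappa_i(f)$.

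With $t$ ranging over block $i$, we have $R_i(f)\ge\mathbb E_{\mathbb Q}[\Lambda_f\sum_tg_f(z_i,a_t)]$. Using (4), and then $\omega_{i,a}\le\omega_i$,

$$\sum_fp_i(f)R_i(f)\ge\frac\tau4\sum_t\mathbb E_{\mathbb Q}\,\omega_{i,a_t}\{f:\Lambda_f\ge\tfrac12\}\ge\frac{B\tau}4\Big(1-\sum_f\omega_i(f)\,\mathbb Q(\Lambda_f<\tfrac12)\Big).\qquad∎$$

Set $\ell=8c_0Km$. We verify the hypothesis of Lemma A.1 for two values of $n$.

**First bound: $n=O(K^3m^2H)$.** Let $n=\lceil4c_0K^2Hm\ell\rceil$. Choose a uniformly random $\ell$-subset $J$ of $[n]$, independently of the run, and stretch $J\cap[N]$. Let $\mathcal E$ be the event that $N\ge n$ and all indices are regular.

We have $n_{ji}\le m$ and $\sum_in_{ii}\le m$. Two given indices both lie in $J$ with probability at most $(\ell/n)^2$. So, for each realized run in $\mathcal E$, (5) gives

$$c_0\,\mathbb E_J\sum_{i\in J}\omega_i(\kappa_i)\le c_0\Big(Km+m\,\frac{\ell^2}{n}K^2H\Big)\le\frac\ell2.$$

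The function $R_i$ and the event $i\le N$ are determined by $G_i$ and $J$. Hence (2) and Lemma A.3 give

$$\varepsilon T\ge\mathbb E\sum_{i\in J\cap[N]}R_i(f^\star)=\mathbb E\sum_{i\in J\cap[N]}\sum_fp_i(f)R_i(f)\ge\Pr(\mathcal E)\,\frac{B\tau\ell}8\ge\Pr(\mathcal E)\,\frac{\tau T}{16}.$$

Thus $\Pr(\mathcal E)\le1/16$, and Lemma A.2 gives $\Pr(N\ge n)\le1/8$.

**Second bound: $n=O(K^2mH^2)$.** Let $w=2\ell\lceil KH\rceil$ and $n=w\lceil H\rceil$. Suppose, for a contradiction, that $\Pr(N\ge n)>1/2$.

*Step 1: find a window in which the posterior moves little.* Split $[n]$ into $\lceil H\rceil$ consecutive windows of length $w$. The posteriors form a martingale. For each window, $\mathbb E\,\mathrm{KL}(p_{\rm last}\|p_{\rm first})$ equals the expected drop in posterior entropy across it. These drops sum to at most $\log|\mathcal F|$, so some window $W$ has drop at most 1.

Let $X$ be a bounded nonnegative martingale that starts at 1 and has maximum $X^*$. Integrating Doob's maximal inequality and using $a\log(b/a)\le b/e$, we get

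$$\mathbb EX^*\le1+\mathbb E[X_{\rm last}\log X^*]\le1+\mathbb E[X_{\rm last}\log X_{\rm last}]+\mathbb EX^*/e.$$

Apply this to $p_i(f)/p_{\rm first}(f)$, multiply by $p_{\rm first}(f)$, and sum over $f$. It follows that $Z=\sum_f\max_{i\in W}p_i(f)$ has $\mathbb EZ\le2e/(e-1)<4$. By Markov's inequality and Lemma A.2, there is a realized run with $N\ge n$, all indices regular, and $Z\le16$. Fix this run.

*Step 2: thin the window.* For a uniformly random $2\ell$-subset $J_0$ of $W$, (5) gives

$$\mathbb E\sum_{i,j\in J_0,\;j\le i}\omega_i(D_j)\le2\ell\Big(K+\frac{2\ell}wK^2H\Big)\le4\ell K.$$

Fix a set $J_0$ that satisfies this bound.

*Step 3: delete the informative prompts.* The *load* of $j\in J_0$ is $\sum_{i\in J_0,\,i\ge j}\omega_i(D_j)$. At least $\ell$ indices have load at most $4K$. Let $J$ consist of $\ell$ of them, and stretch $J$. Since $A$ makes at most $m$ requests,

$$c_0\sum_{i\in J}\omega_i(\kappa_i)\le4c_0Km=\ell/2.$$

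Lemma A.3 and (2) now give

$$\frac{\tau T}{16}\le\sum_{i\in J}\sum_fp_i(f)R_i(f)\le Z\,\varepsilon T\le16\,\varepsilon T.$$

This contradicts $\tau>256\varepsilon$. Applying Lemma A.1 with the smaller of the two values of $n$ proves part 1. ∎

### A.2 Facts About Cycles

Both separations use the following facts. Two parallel edges count as a cycle of length two, and we assume $2r+2\le\nu$.

- **(F1)** $\Phi_r$ is a linear space over $\mathbb F_2$ of dimension at most $(2r+2)\log_2\nu$. For every $\varphi$, the values $\varphi(e)$ around a cycle have even parity.
- **(F2)** For uniform $\varphi\in\Phi_r$, the values $\varphi(e)$ on a forest with at most $r+1$ edges are independent fair bits. Indeed, by interpolation, the values at any $2r+2$ vertices are independent fair bits.
- **(F3)** A graph on $\nu$ vertices with no cycle of length at most $2k$ has at most $2\nu^{1+1/k}$ edges. Otherwise it has a subgraph of minimum degree above $\nu^{1/k}+1$, in which a breadth-first tree of depth $k$ has more than $\nu$ vertices.
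- **(F4)** Suppose at most $T$ independent uniform edges arrive, and at most $r$ of them are kept on arrival. Call an edge *closing* if both endpoints lie on previously kept edges. Given the past, an edge is closing with probability at most $4r^2/\nu^2$. If $\nu\ge6r\sqrt T$, some edge is closing with probability at most $1/9$. Until that happens, the kept edges and the current edge form a forest.

### A.3 Proof of Theorem 3.3

We use two classes with the same rewards and different labels. The first covers all $m$ and $h$. The second gives oblivious environments when $m\ge h^4$.

**Common structure.** Consider the complete $m$-ary tree of depth $h$. Each prompt names a non-root node $v$. Each model includes a root-to-leaf path $\Gamma$, a bit $\beta$, and at most one *special* node $u$. The experts are $0$, $1$ and $*$, and their gaps at $v$ are

$$g(v,\beta)=0,\qquad g(v,1-\beta)=\tfrac1h\mathbf 1[v\in\Gamma],\qquad g(v,*)=\mathbf 1[v=u].$$

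A label has three independent components. The first says whether the parent of $v$ is on $\Gamma$. The other two will support the following procedures.

- **Read**$(v)$ makes $O(m\log T)$ requests and returns $\beta$ if $v\in\Gamma$.
- **Test**$(v)$ makes $O(\log T)$ requests and decides whether $v=u$.

Each procedure uses only unrequested rounds at $v$ and errs with probability at most $T^{-2}$. Each is available once $v$ has appeared $s$ times, where $s\le\theta/h$ and $\theta=\lceil T/(m\log T)\rceil$. We include the total budget as an additive term in $s$, so enough unrequested rounds always remain.

**The look-back learner.** It chooses expert 0 by default and follows three rules.

1. After each round, request its label with probability $1/\theta$. If the parent of its node is on $\Gamma$, mark all strict ancestors of the node as *known*.
2. Once a known node has appeared $s$ times, call Read there. Choose the result in all remaining rounds, and stop requesting.
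3. Once a node $v$ has appeared $\theta$ times, call Test$(v)$. If $v\ne u$, choose $*$ at $v$ from then on. Otherwise call Read$(v)$ and choose its result at $v$.

With probability $1-O(1/T)$, no procedure errs and rule 1 makes $O(m\log T)$ requests. In that case there are at most $m\log T$ tests and two reads. A budget of $O(m\log^2T)$ therefore suffices, and the failure event adds $O(1)$ to the regret.

Outside the failure event, regret arises only at nodes of $\Gamma$, and it is at most $1/h$ per round. The first $s$ appearances of these nodes account for at most $hs$ rounds. Call their further appearances *late*.

Let $v_1$ be the node of the first late round requested by rule 1. By rule 3, at most $\theta$ rounds at $v_1$ incur regret. Suppose rule 1 later requests a late round at a different node of $\Gamma$. Then the shallower of the two nodes is known and has appeared $s$ times, so rule 2 ends all regret. Each of these two waits lasts at most $\theta$ late rounds in expectation. Hence

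$$\mathrm{Reg}(T)\le\frac{hs+3\theta}h+O(1)=O\Big(\frac T{mh\log T}\Big).$$

**First class.** Let $r=\min\{m,h\}$. A prompt is a pair $(v,z)$ with $z\in[r]$. A model also includes bits $c_1,\dots,c_h$ and $w_1,\dots,w_r$, so $\log|\mathcal F|=O(h\log m)$.

- If $v\in\Gamma$ has depth $d$, the second component is $(1,c_d)$ or $(2,c_d\oplus\beta)$, each with probability $1/(4r)$. We call these two values *shares*. In all other cases it is blank.
- The third component is $w_z$ if $v=u$, and a fair coin otherwise.

Read requests $\lceil12r\log T\rceil$ rounds and XORs the two shares. Test requests $\lceil2\log_2T\rceil+1$ rounds with an identical prompt, and declares $v=u$ if their third components all agree. By the pigeonhole principle, $s=O(m\log^2T)$ suffices. This is at most $\theta/h$ when $C$ is large.

For the lower bound, draw $\Gamma$ and all bits uniformly. Draw $u$ uniformly from the $mh$ children of the nodes of $\Gamma$. The environment runs $h$ epochs. In epoch $d$, it goes through the $mr$ prompts whose node is a child of the node of $\Gamma$ at depth $d-1$. It repeats each prompt until the sampler requests it. The epoch ends when a share is revealed or all its prompts have been requested.

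Consider any round before the last epoch ends, and let $v$ be its node.

- Each prompt has been requested at most once, so the third components are fair coins regardless of $u$. The posterior probability of $v=u$ is therefore $1/(mh)$.
- At most one share of each depth has been revealed. So, given the history, $\beta$ is uniform and independent of $\Gamma$.
- No share has been revealed in the current epoch. For each candidate child, this has likelihood between $(1-\frac1{2r})^r\ge\frac12$ and $1$. The posterior probability of $v\in\Gamma$ is therefore at least $1/(2m)$.

Every expert thus has posterior expected gap at least $1/(4mh)$.

Draw in advance the label that each prompt would reveal. Each epoch contains no share with probability at least $1/2$. By Markov's inequality, with probability at least $1/3$, at least $h/4$ epochs contain none. Completing them takes at least $mrh/4$ requests, which exceeds the budget. So each round precedes the end of the last epoch with probability at least $1/3$, and the average regret is at least $T/(12mh)$.

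**Second class ($m\ge h^4$).** Let $\nu$ be the least power of two with $\nu\ge mh^2\sqrt T$. A prompt is a pair $(v,e)$, where $e$ is an edge on $[\nu]$. A model also includes $\varphi\in\Phi_{2h}$, so $\log|\mathcal F|=O(h\log T)$.

- The second component is blank with probability $1-1/h$. When it is not blank, it equals $\varphi(e)$ if $v\in\Gamma$ and $\beta=1$, and is a fair coin otherwise.
- The third component is $\varphi(e)$ if $v=u$, and a fair coin otherwise.

By (F3), we can keep extracting edge-disjoint cycles of length at most 4 from the unrequested rounds at $v$ while more than $2\nu^{3/2}$ of them remain.

Read requests $\lceil4h^4\log T\rceil$ such cycles. It returns 0 if the second components of some cycle are all non-blank and have odd parity, and returns 1 otherwise. Test requests $\lceil2\log_2T\rceil$ cycles, and declares $v=u$ if the third components of every cycle have even parity. Both procedures meet their specifications with $s=O(\nu^{3/2}+m\log^2T)$. This is at most $\theta/h$ when $C$ is large.

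For the lower bound, draw $\Gamma$ and $\varphi$ uniformly. Then choose one of three equally likely cases:

- Case 0: $\beta=0$ and there is no special node.
- Case 1: $\beta=1$ and there is no special node.
- Case 2: $\beta=0$ and $u$ is uniform among the $mh$ children of the nodes of $\Gamma$.

There are $h$ epochs of $\lfloor T/h\rfloor$ rounds each, followed by arbitrary padding. In epoch $d$, each prompt has a uniform edge and a uniform child of the node of $\Gamma$ at depth $d-1$. This is a mixture of oblivious environments.

Let $\mathbb P_0$ be the law in case 0, and let $M\le mh^2/64$ be the budget. Treat all requested edges as kept. Call a history that ends in a prompt $(v,e)$ *good* if:

- (a) no edge so far is closing;
- (b) fewer than $h$ requests have been made at $v$;
- (c) at most $h$ non-blank second components have been revealed at strict ancestors of $v$.

We bound the failure probabilities under $\mathbb P_0$. By (F4), condition (a) fails with probability at most $1/9$. At most $M/h$ of the $mh$ children ever receive $h$ requests, so (b) fails with probability at most $1/64$, averaged over the rounds of the epochs. During an epoch, the child on $\Gamma$ is uniform given the history. The count in (c) therefore has mean at most $M/(mh)$, and (c) fails with probability at most $1/64$. The epochs contain at least $T/2$ rounds, so the expected number of good rounds is at least $3T/8$.

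For a good history $\mathsf h$, (F2) gives

$$\Pr(\mathsf h,\text{case 0},v\in\Gamma)=\Pr(\mathsf h,\text{case 1},v\in\Gamma)=\frac{\mathbb P_0(\mathsf h)}{3m},\qquad\Pr(\mathsf h,\text{case 2},v=u)=\frac{\mathbb P_0(\mathsf h)}{3mh}.$$

On these three events, experts $1$, $0$ and $*$ have gaps $1/h$, $1/h$ and $1$, respectively. Whatever the sampler chooses, the history contributes at least $\mathbb P_0(\mathsf h)/(3mh)$ to the average regret. Summing over good histories gives at least $T/(8mh)$. ∎

### A.4 Proof of Theorem 4.1

*Notations:* We keep $\tau$, $N$, $z_i$ and $G_i$ from Appendix A.1. Lemma A.1 applies unchanged, so it suffices to verify its hypothesis with $n=O(m\min\{m,H\}\log T)$. We may assume $4m\le T$. We may also assume $\tau<1/2$, since otherwise no request is made.

Let $\Delta=1-2\eta$, and let $y_i$ be the $i$-th requested label. On a requested round, both values of $\pi^\star(z_i)$ have posterior probability above $\tau$.

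Let $L$ be the Littlestone dimension of $\Pi$. An *eluder sequence* for a router $\pi$ is a list of prompts such that, for each prompt, some router differs from $\pi$ there and agrees with $\pi$ on all earlier ones. We call that router a *witness*. Let $E$ be the greatest length of an eluder sequence (Li et al., 2022).

Noise-free environments are allowed, so (3) holds for priors supported on them. If $L\ge4m$, a uniformly random branch of a shattered tree would force $N\ge4m$. Hence $L\le\min\{4m,\log_2|\Pi|\}$.

**Case $\tau\ge1/(16m)$.** The standard optimal algorithm of Littlestone (1988) is deterministic and makes at most $L$ mistakes on the sequence $(z_i,\pi^\star(z_i))_{i\le N}$. Let $\Sigma$ be the set of indices at which it errs. Then $\Sigma$ has entropy at most $L\log(T+1)$, and $\pi^\star(z_i)$ is a function of $\Sigma$ and $G_i$.

Fix $G_i$ with $i\le N$, and let $p=\Pr(\pi^\star(z_i)=1\mid G_i)$. By Pinsker's inequality, the mutual information between $\pi^\star(z_i)$ and $y_i$ is at least $2p(1-p)\Delta^2\ge\tau\Delta^2$. The chain rule gives $\tau\Delta^2\,\mathbb EN\le L\log(T+1)$. By Markov's inequality, $n=O(mL\log T)$ suffices.

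**Case $\tau<1/(16m)$.** Suppose there were an eluder sequence of length $4m$ for some $\pi$. Present it without noise, giving prior mass $3/4$ to $\pi$ and $1/(16m)$ to each witness. Then $N\ge4m$ whenever $\pi^\star=\pi$, which contradicts (3). So $E<4m$.

Repeatedly splitting $\Pi$ on a disputed prompt and keeping the larger part shows that $E\ge\log_2|\Pi|$. Hence $H=O(m+\log T)$.

Let $M_i(\pi)$ count the $j<i$ with $\pi(z_j)\ne y_j$, and let $d_i(\pi)$ count those with $\pi(z_j)\ne\pi^\star(z_j)$. At each such disagreement with $\pi^\star$, the difference $M(\pi)-M(\pi^\star)$ changes by $\pm1$, with conditional mean at least $\Delta$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-1/(32T^2)$,

$$M_i(\pi)-M_i(\pi^\star)\ge\frac\Delta2\,d_i(\pi)-\frac H\Delta\qquad\text{for all }\pi\text{ and }i.\tag{6}$$

Let $V_i$ contain the routers whose $M_i$ is within $H/\Delta$ of the minimum. Under (6), we have $\pi^\star\in V_i$, and every $\pi\in V_i$ has $d_i(\pi)\le b:=\lfloor4H/\Delta^2\rfloor$.

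Consider, in order, the indices $i$ at which $V_i$ is not unanimous on $z_i$. For each, pick $\pi\in V_i$ that differs from $\pi^\star$ at $z_i$. Among $b+1$ lists, append $z_i$ to one on which $\pi$ agrees with $\pi^\star$. Such a list exists because $d_i(\pi)\le b$. Every list is an eluder sequence for $\pi^\star$, so there are at most $(b+1)E$ such indices.

At every other requested index, $\Pr(\pi^\star\notin V_i\mid G_i)>\tau\ge1/T$. By (6), the expected number of these indices is at most $1/32$. Thus $\Pr(N>(b+1)E)\le1/16$. Since $(b+1)E=O(mH)=O(m\min\{m,H\}\log T)$, the proof is complete. ∎

### A.5 Proof of Theorem 4.2

The bound on $H$ follows from (F1).

**Part 1.** A decoding uses distinct unrequested rounds, so its labels are independent given the past. Each path has the correct parity with probability at least $\frac12(1+3^{-(2k-1)})$. By Hoeffding's inequality, the majority errs with probability at most $T^{-2}$. Decoding errors therefore add at most 1 to the regret, and we now assume there are none.

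A decoding makes at most $2ks$ requests. In Phase 2, the set $V$ is an affine space, and each decoding halves it. So Phase 2 has $O(h\log T)$ decodings, which use at most $m/2$ requests when $C$ is large.

The budget can then run out only if Phase 1 has more than $2\rho T$ decodings. This has probability at most $e^{-\rho T/3}$, and adds at most $Te^{-\rho T/3}\le3/\rho$ to the regret.

All other mistakes occur on topic $j^\star$, and they are of three kinds.

- *Inserted rounds.* No layer has a cycle of length at most $2k$, and at most $m$ edges are ever deleted. By (F3), at most $2s\nu^{1+1/k}+m$ rounds of this topic are inserted.
- *Decodable rounds in Phase 1.* Each such mistake ends the phase with probability $\rho$, so there are at most $1/\rho$ of them in expectation.
- *Decodable rounds in Phase 2.* Each such mistake triggers a decoding, so there are at most $m$ of them.

The regret is thus $O(s\nu^{1+1/k}+m+1/\rho)$. Since $\nu\le12h\sqrt T$ and $mh\le T^{1/2-\gamma}$, we have $\nu^{1+1/k}=O(T/m)$ and $m\le T/m$. This gives the bound $O(T\log T/m)$.

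**Part 2.** Let $q=\lceil8m/h\rceil\le9m/h$. Draw each prompt with a uniform topic in $[q]$ and a uniform edge. In the *null* environment, $\pi^\star\equiv0$ and every noise rate is $1/3$. Fix a topic $j$ that receives at most $m/q\le h/8$ requests in expectation under the null.

In the *alternative*, the special topic is $j$ and $\varphi$ is uniform in $\Phi_h$. The noise rate is 0 on prompts $(j,e)$ with $\varphi(e)=0$, and $1/3$ elsewhere. By (F2), the labels on a forest of at most $h$ edges in topic $j$ are independent with mean $\frac12\cdot\frac23=\frac13$. This is exactly their law under the null.

Treat the first $h$ requested edges of topic $j$ as kept. Call round $t$ *good* if it has topic $j$, at most $h$ requests were made in this topic before it, and no edge of this topic up to round $t$ is closing. By Markov's inequality and (F4), round $t$ is good under the null with probability at least

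$$\Big(1-\frac18-\frac19\Big)\cdot\frac1q\cdot\frac89\ge\frac2{3q}.$$

A history that ends in a good round has the same probability under the null and the alternative. Under the alternative, (F2) shows that $\varphi(e_t)$ is a fair bit given this history. So choosing expert 1 costs $1/3$ under the null, and choosing expert 0 costs $1/6$ in expectation under the alternative.

The two regrets therefore sum to at least $T/(9q)$. One of them is at least $T/(18q)\ge Th/(162m)$. If it is the alternative, some fixed $\varphi$ attains this value. ∎

## B Related Work

Prediction with a label budget goes back to Helmbold and Panizza (1997). Cesa-Bianchi et al. (2005) found the optimal rate for adversarial losses, which uniform sampling attains. Dekel et al. (2012) analyze selective sampling for linear models. Sekhari et al. (2023) treat general classes, with upper bounds in terms of the eluder dimension and lower bounds in terms of the star number. In these works the learner requests only the current label. Wei et al. (2026) allow requests for past rounds and analyze linear rewards. We compare the optimal learners of the two protocols on the same class.

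The closest earlier comparison is by Sabato and Hess (2016). For i.i.d. data, they ask how long a stream must be to emulate a pool-based algorithm, and they prove gaps that extend to active binary classification. They measure unlabeled data, whereas we fix the horizon and measure labels and minimax regret. Our look-back learners must also succeed on every prompt sequence. Hanneke and Yang (2015) determine minimax label complexity with unlimited unlabeled data, and remove noise by voting over nearly identical points. Our hard sequences offer a sampler no such points, and we vote over paths instead.

Several of our tools are borrowed. Querying according to posterior uncertainty is classical (Freund et al., 1997), and removing the prior by minimax duality is standard (for example, Bubeck et al., 2015). Lemma A.3 is in the spirit of the Hellinger change-of-measure arguments of Foster et al. (2021). The window estimate is Doob's $L\log L$ inequality. The two request bounds in Appendix A.4 use standard arguments, and the partition into eluder sequences follows Russo and Van Roy (2013). The layers of CycleLook are greedy spanners (Althöfer et al., 1993), stacked as in the spanner bundles of Koutis (2014). Frieze et al. (2022) study how hard it is to build cycles by buying random edges on arrival.
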